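\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algpseudocode}
\usepackage{times}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\PP}{\mathcal{P}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\vol}{vol}

\title{How Many Realistic Prices Does It Take to Predict a Buyer?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A seller who may only post prices from a box cannot always identify a buyer's utility, but can always learn to predict her purchases on that box, up to a utility loss $\eps$. For each fixed number $n$ of goods, we determine the worst-case number of interactions this takes up to a constant factor, for every box and uniformly in the buyer's tie-breaking parameter. With linear utility, a known convex feasible set and all prices adjustable, the answer is $\Theta(\log\frac1\eps)$ for two or three goods and $\Theta(\eps^{-\frac12\lfloor (n-2)/2\rfloor})$ for four or more. If the box is replaced by a ball, the exponent rises to $(n-2)/2$.
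\end{abstract}

\section{Introduction}

A seller can learn about a buyer by posting prices and watching what she buys. When any price may be posted, several parametric buyer models can be learned in few interactions \cite{balcan,zhang}. Saharoy and Tulabandhula \cite{st} observed that such experiments use prices that no business would accept, and confined the seller to a box of \emph{realistic} prices. Their buyer chooses from a known convex set of bundles. She maximizes a utility with unknown linear coefficients, plus a tie-breaking term of strength $1/\mu$, minus her payment.

Realistic prices need not identify the coefficients. For instance, an unconstrained buyer whose values exceed all allowed prices always buys everything. Identifiability is left to future work in \cite{st}. A seller who must stay in the box, however, only needs to know how the buyer behaves there. We therefore ask: \emph{how many interactions does it take to predict the buyer at every price that the seller is allowed to post?}

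There are only $n$ unknowns, and each wrong prediction gives a cutting plane, so one might expect $O(\log\frac1\eps)$ interactions to suffice for accuracy $\eps$. This is true for up to three goods and false from four goods on. The expensive task is to find a price at which the current hypothesis is wrong.

\subsubsection*{Our Technical Contribution}
\begin{enumerate}
\item We find the optimal number of interactions for every box, uniformly in $\mu\in[1,\infty]$ (Theorem~\ref{thm:main}). We do the same for balls, and show that no convex price set is harder than a ball. When all prices are adjustable, the answer is $\Theta(\log\frac1\eps+\eps^{-\alpha})$, with $\alpha$ as follows.
\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{l|cc}
 & box & ball\\ \hline
no tie-breaking term ($\mu=\infty$) & $\frac12\lfloor (n-2)/2\rfloor$ & $(n-2)/2$\\
fixed finite $\mu$ & $\frac14\lfloor 2(n-2)/3\rfloor$ & $(n-2)/4$
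\end{tabular}
\end{center}
Our algorithm is deterministic and outputs a parameter vector. The lower bounds cover randomized algorithms that output arbitrary predictors.

\item The main step is a short certificate for a hypothesis (Theorem~\ref{thm:cert}). Along directions in which the predicted bundle varies, $2n$ prices pin down the parameter. Along the other directions, the predicted surplus is nearly affine, so only extreme prices need checking. The seller can thus search either over the undetermined parameters or over the relevant prices. These two searches have complementary dimensions, and the seller picks the cheaper one.
\end{enumerate}

\subsubsection*{Comparison With Previous Work}
The main theorem of \cite{st} estimates the value of every feasible bundle, which is a stronger goal than ours. Its hypothesis forces the radius of the price set to be $O(\sqrt\eps)$, so it does not apply to a fixed box as $\eps\to0$. That paper describes the feasible set by one quadratic inequality, but only in order to make a subroutine tractable. We count interactions and allow general convex sets. Our lower bound shows that, in this generality, no bound polynomial in $n$ and $\log\frac1\eps$ holds on fixed boxes, even for prediction.

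The query algorithms of \cite{balcan,ruw,zhang,goldberg} can post prices from a range wide enough for the buyer's values. Statistical guarantees \cite{zr,fatemi} concern a random future instance. Online inverse linear optimization bounds the total loss on the instances that are presented to the learner \cite{gollapudi}, and its optimal regret $\Theta(\sqrt n)$ is now known \cite{sakaue,gupta}. Neither kind of guarantee certifies accuracy at all allowed prices. We know of no earlier tight bound for that task.

Several of our tools are borrowed. Alternating a central hypothesis with a certificate is a classical scheme in exact learning \cite{hegedus}. Cutting at the centroid of an inflated uncertainty set is due to Gollapudi et al.\ \cite{gollapudi}, who build on \cite{liu}. We use barycentric spanners \cite{ak} and the polytope approximations of \cite{dudley,bi}. The span of differences of optimal decisions is central in \cite{bennouna,ye}, where the learner measures linear functionals of the objective directly. Our subspace $M$ is an approximate analogue of that span. What we add is the trade-off between the two searches, together with the matching hard instances.

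\section{Realistic Prices}

Fix the number of goods $n\ge2$ and a bound $R>0$ on the buyer's values. The price set $\PP$ is a nonempty compact convex subset of $[0,R)^n$. Thus a value may exceed the highest allowed price, perhaps only slightly.

\begin{definition}[\cite{st}]
A realistic price box is a set $\PP=\prod_{j=1}^n[p^0_j-\delta_j,\,p^0_j+\delta_j]$ with all $\delta_j\ge0$. Price $j$ is adjustable if $\delta_j>0$. We write $m$ for the number of adjustable prices.
\end{definition}

We write $|\cdot|$ for the Euclidean norm, $B$ for its unit ball and $\pi_L$ for orthogonal projection onto $L$. Implicit constants depend only on $n$ and $R$ in upper bounds, and also on $\PP$ in lower bounds. They never depend on $\eps$, $\mu$ or the feasible set. Throughout, $\eps>0$ is smaller than a suitable such constant.

\section{Buyer Model}

Let $\mu\in[1,\infty]$, $\sigma=1/\mu$ and $\phi(x)=4\sigma\sum_j\sqrt{x_j}$. This is the tie-breaking term of \cite{st}, and it is $\sigma$-strongly concave on $[0,1]^n$. A buyer with parameter $a$ who faces prices $p$ has objective and surplus
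\[
V_a(x,p)=(a-p)\cdot x+\phi(x),\qquad g_a(p)=\max_{x\in C}V_a(x,p).
\]
Let $D_a(p)$ be the set of maximizers. In an interaction, the seller posts some $p\in\PP$ and sees an arbitrary element of $D_{a^*}(p)$, where $a^*\in A=[0,R]^n$ is unknown.

\medskip\noindent\textbf{Assumptions:} The seller knows $\mu$ and the compact convex feasible set $C\subseteq[0,1]^n$. This set contains a bundle $x^\circ$ with all coordinates at least $1/(2n)$. By averaging, this holds whenever each good can be bought in quantity at least $1/2$.

\medskip\noindent\textbf{The seller's goal:} The loss of a predicted bundle $x$ is
\[
\ell_a(x,p)=g_a(p)-V_a(x,p)\ge0 .
\]
A map $\hat x:\PP\to C$ is \emph{$\eps$-accurate} for $a$ if $\ell_a(\hat x(p),p)\le\eps$ for all $p\in\PP$. A vector $b$ is $\eps$-accurate for $a$ if every selection from $D_b$ is. For finite $\mu$, strong concavity puts an $\eps$-accurate prediction within $\sqrt{2\mu\eps}$ of the actual purchase.

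Let $Q(\PP,\mu,\eps)$ be the least $T$ with the following property. For every $C$, some randomized algorithm uses at most $T$ interactions and, for every $a^*\in A$, outputs an $\eps$-accurate map with probability at least $2/3$. Our bounds involve
\[
\theta=\max\{\eps,\sqrt{\eps/\mu}\},\qquad
N_m=\max_{0\le i\le\min\{m,\,n-2\}}\ \min\bigl\{\eps^{-i/2},\ \theta^{-(n-2-i)/2}\bigr\},
\]
where $i$ is an integer.

Both $g_a(p)$ and $\ell_a(x,p)$ are convex and $\sqrt n$-Lipschitz functions of $a-p$. Expanding the definitions gives
\begin{equation}\label{eq:cut}
(a-b)\cdot(x-y)=\ell_a(y,p)+\ell_b(x,p)\qquad\text{for }x\in D_a(p),\ y\in D_b(p).
\end{equation}

\subsection{The Learning Algorithm}

\noindent\textbf{Overview:} The algorithm keeps the set of parameters consistent with past purchases and takes a central hypothesis $b$. It posts at most $2n$ prices chosen for $b$. If these do not shrink the set substantially, it runs an expensive audit of $b$. We will see that only $O(1)$ audits occur. We first construct the two lists of prices, using the following classical result.

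\begin{lemma}[\cite{bi,dudley}]\label{lem:approx}
Let $Z$ be a nonempty compact convex subset of $\RR^d$ of diameter $O(1)$, where $1\le d\le n+1$, and let $0<t\le1$.
\begin{enumerate}
\item[(i)] There are $O(t^{-(d-1)/2})$ points of $Z$ whose convex hull is within distance $t$ of every point of $Z$.
\item[(ii)] There are $O(t^{-(d-1)/2})$ halfspaces whose intersection contains $Z$ and lies in $Z+tB$.
\end{enumerate}
\end{lemma}

If $Z$ is the convex hull of a compact set, Carath\'eodory's theorem lets us take the points in (i) from that set. Applying (ii) to $Z+\frac t2B$ with accuracy $\frac t2$ lets us take the halfspaces open.

We will ignore the tie-breaking term when it is extremely weak. Set
\[
(\psi,\Lambda,\tau)=\begin{cases}(0,\ 1,\ \eps^{8})&\text{if }\sigma\le\eps^8,\\ (\phi,\ \eps^{-16},\ \eps^{40})&\text{otherwise,}\end{cases}
\qquad \kappa=\sqrt\tau .
\]
In both cases $|\phi-\psi|=O(\tau)$ on $C$, and $\Lambda\kappa=\eps^4$.

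Fix a hypothesis $b\in A+B$, and write $z=a-b$. A \emph{test} is a pair $(p,y)$ with $p\in\PP$ and $y\in D_b(p)$. A parameter $a$ \emph{passes} it at tolerance $t$ if $\ell_a(y,p)\le t$. The tests form a compact set. Let $Y$ be the compact set of bundles that occur in tests, and fix $y_0\in Y$.

\medskip\noindent\textbf{Checking the values of predicted bundles:} A few tests force $a$ and $b$ to agree on all value differences within $Y$.

\begin{lemma}\label{lem:level}
There is a set $\TT_1(b)$ of at most $2n$ tests such that every $a$ passing them at tolerance $\tau^4$ satisfies $z\cdot(y-y')=O(\tau^2)$ for all $y,y'\in Y$.
\end{lemma}

\begin{proof}
For two tests $(p,y)$ and $(p',y')$, put
\[
\omega=(p'-p)\cdot(y-y')+\tau^4=\ell_b(y',p)+\ell_b(y,p')+\tau^4,\qquad v=(y-y')/\omega .
\]
If $a$ passes both tests, then
\[
z\cdot(y'-y)=\ell_a(y,p)-\ell_a(y',p)+\ell_b(y',p)\le\omega,
\]
and by symmetry $|z\cdot v|\le1$.

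The vectors $v$ form a compact set. Choose among them a basis of their span with largest absolute determinant. By Cramer's rule, every $v$ has coefficients in $[-1,1]$ in this basis. Let $\TT_1(b)$ consist of the tests that define the basis. If $a$ passes these, then $|z\cdot(y-y')|\le n\omega$ for \emph{every} pair of tests.

Given two tests, divide the segment from $p$ to $p'$ into $J=\lceil\tau^{-2}\rceil$ equal steps. Pick a test at each division point, starting with $(p,y)$ and ending with $(p',y')$. The values of $\omega$ for consecutive tests telescope, so
\[
|z\cdot(y-y')|\le n\bigl[(p'-p)\cdot(y-y')/J+J\tau^4\bigr]=O(\tau^2).\qedhere
\]
\end{proof}

Call $a\in A$ \emph{level} if it passes $\TT_1(b)$ at tolerance $\tau^4$. By John's theorem, there is a centered ellipsoid $E$, possibly degenerate, with $E\subseteq\conv(Y-Y)\subseteq\sqrt nE$. Let $M$ be the span of its semi-axes of length at least $\tau$. Put $L=M^\perp$, $k=\dim M$ and $l=n-k$. For all $y,y'\in Y$ and all level $a$,
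\begin{equation}\label{eq:split}
|\pi_L(y-y')|=O(\tau),\qquad |\pi_Mz|=O(\tau).
\end{equation}
The second bound is Lemma~\ref{lem:level} applied to the long semi-axes.

Define $G_a(p)=g_a(p)-g_b(p)-z\cdot y_0$. For level $a$, Lemma~\ref{lem:level} also gives
\begin{equation}\label{eq:G}
\ell_a(y,q)=G_a(q)+\ell_b(y,q)+O(\tau^2)\qquad(y\in Y,\ q\in\PP).
\end{equation}
We say that a set of tests \emph{certifies} a set of prices if $G_a\le O(\eps)$ on those prices, for every level $a$ that passes the tests at tolerance $\tau$. By \eqref{eq:G}, certifying $\PP$ means that $b$ is $O(\eps)$-accurate for every such $a$.

\medskip\noindent\textbf{Searching over parameters:} By \eqref{eq:split}, only the component of $z$ in $L$ is still in doubt. We write $t_+=\max\{t,0\}$.

\begin{lemma}\label{lem:param}
$\PP$ can be certified by $O(\theta^{-(l-1)_+/2})$ tests.
\end{lemma}

\begin{proof}
If $l=0$, then $|z|=O(\tau)$ and no test is needed. Otherwise, let $B_L\subset L$ be a centered closed ball of radius $O(1)$ that contains $\pi_L(A-b)$. For each test, put
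\[
Z_{p,y}=\{w\in B_L:\ell_{b+w}(y,p)\le\eps\}.
\]
These compact convex sets contain $0$. Let $Z$ be their intersection.

Take $O(\theta^{-(l-1)/2})$ open halfspaces of $L$ whose intersection contains $Z$ and lies within $\theta$ of $Z$. The complement of each halfspace misses $Z$. By Helly's theorem, it already misses the intersection of at most $l+1$ of the sets $Z_{p,y}$. Collect all the corresponding tests.

Suppose a level $a$ passes them. By \eqref{eq:split}, the vector $b+\pi_Lz$ passes them at tolerance $O(\tau)\le\eps$, so $\pi_Lz$ lies in every halfspace. Hence $|a-a'|\le2\theta$ for some $a'\in b+Z$.

Let $(p,y)$ be any test, so that $\ell_{a'}(y,p)\le\eps$. If $\theta=\eps$, Lipschitz continuity gives $\ell_a(y,p)=O(\eps)$. Otherwise $\theta^2=\sigma\eps$. Let $x'\in D_{a'}(p)$. Strong concavity gives $\ell_{a'}(x,p)\ge\frac\sigma2|x-x'|^2$ for all $x\in C$, and in particular $|y-x'|\le\sqrt{2\eps/\sigma}$. Therefore
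\begin{align*}
V_a(x,p)-V_a(y,p)&=\ell_{a'}(y,p)-\ell_{a'}(x,p)+(a-a')\cdot(x-y)\\
&\le\eps-\tfrac\sigma2|x-x'|^2+2\theta\bigl(|x-x'|+\sqrt{2\eps/\sigma}\bigr)\le6\eps.\qedhere
\end{align*}
\end{proof}

\noindent\textbf{Searching over prices:} The other way to certify $b$ is to interpolate its surplus.

\begin{lemma}\label{lem:price}
A compact convex set $F\subseteq\PP$ of dimension $d$ can be certified by $O(\eps^{-d/2})$ tests.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:approx}(i), in dimension $d+1$, to the convex hull of the graph of $g_b$ over $F$. This gives $O(\eps^{-d/2})$ prices $q_h\in F$, and we take one test at each. For every $p\in F$ there are convex weights $\beta_h$ with
\[
\Bigl|p-\sum\beta_hq_h\Bigr|\le\eps,\qquad \Bigl|g_b(p)-\sum\beta_hg_b(q_h)\Bigr|\le\eps .
\]
Since $g_a$ is convex and Lipschitz, $G_a(p)\le\sum\beta_hG_a(q_h)+O(\eps)$. If $a$ is level and passes the tests, then $G_a(q_h)\le O(\tau)$ by \eqref{eq:G}.
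\end{proof}

On a box, we will need this lemma only for faces of low dimension. The reason lies in the buyer's first-order conditions. For $q\in\PP$ and $y\in Y$, put
\[
\nu(q,y)=b-q+\nabla\psi(y).
\]

\begin{lemma}\label{lem:first}
The map $\nu$ is well defined, continuous and of size $O(1)$ on $\PP\times Y$. For $\nu=\nu(q,y)$, any $a=b+z$, any $x\in C$ and any $t\in[0,1]$,
\begin{align}
V_a(x,q)-V_a(y,q)&\le(z+\nu)\cdot(x-y)-\tfrac\sigma2|x-y|^2+O(\tau),\label{eq:up}\\
V_a(y+t(x-y),q)-V_a(y,q)&\ge t\,(z+\nu)\cdot(x-y)-O(\Lambda t^2+\tau).\label{eq:down}
\end{align}
If $(q,y)$ is a test, then $\nu\cdot(x-y)\le O(\tau)$.
\end{lemma}

\begin{proof}
If $\psi=0$, all claims follow from $\sigma\le\tau$. Let $\psi=\phi$. Every $y\in Y$ has positive coordinates, since otherwise the derivative of the objective from $y$ toward $x^\circ$ would be $+\infty$. Optimality in that direction gives
\[
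\nabla\phi(y)\cdot x^\circ\le\nabla\phi(y)\cdot y+O(1)=\tfrac12\phi(y)+O(1)=O(1).
\]
Hence $2\sigma/\sqrt{y_j}=O(1)$, that is, $y_j=\Omega(\sigma^2)$. Inequality \eqref{eq:up} is strong concavity, and the last claim is first-order optimality. For $u\ge0$,
\[
\sqrt{y_j}+\frac{u-y_j}{2\sqrt{y_j}}-\sqrt u=\frac{(\sqrt u-\sqrt{y_j})^2}{2\sqrt{y_j}}\le\frac{(u-y_j)^2}{2y_j^{3/2}} .
\]
So the remainder in \eqref{eq:down} is $O(t^2/\sigma^2)$, and $\sigma^{-2}\le\Lambda$.
\end{proof}

Call a pair $(q,y)\in\PP\times Y$ \emph{flat} if $|\pi_M\nu(q,y)|\le\kappa$ and $\ell_b(y,q)\le c_1\kappa$. The constant $c_1$ is fixed in the next proof. A price is flat if it belongs to a flat pair.

\begin{lemma}\label{lem:faces}
Let $\PP$ be a box. To certify $\PP$, it suffices to certify either
\begin{enumerate}
\item[(i)] all faces of dimension at most $k$, or
\item[(ii)] all faces of dimension at most $k-1$ and all flat prices.
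\end{enumerate}
\end{lemma}

\begin{proof}
Fix a level $a$ and a test $(p,y)$. Put $\nu=\nu(p,y)$ and $u=\pi_M\nu$. Consider a price $q=p+tu+w\in\PP$ with $t\le1$ and $w\in L$. Then $|w|=O(1)$ and
\[
\nu(q,y)=(1-t)\nu+(t\pi_L\nu-w).
\]
Take $y'\in D_b(q)\subseteq Y$. By Lemma~\ref{lem:first} and \eqref{eq:split},
\begin{equation}\label{eq:slide}
\ell_b(y,q)\le\nu(q,y)\cdot(y'-y)+O(\tau)\le O((1+|t|)\tau).
\end{equation}

If $\Pi\subseteq\PP$ is a polytope containing $p$, convexity gives a vertex $q$ of $\Pi$ with $\ell_a(y,p)\le\ell_a(y,q)$. By \eqref{eq:G},
\begin{equation}\label{eq:vertex}
G_a(p)\le G_a(q)+\ell_b(y,q)+O(\tau^2).
\end{equation}
Also, a vertex of the intersection of $\PP$ with an affine space of codimension $d$ lies in a face of $\PP$ of dimension at most $d$.

For (i), take $\Pi=\PP\cap(p+L)$, and use \eqref{eq:vertex} and \eqref{eq:slide} with $t=0$.

For (ii), the price $p$ is itself flat if $|u|\le\kappa$. Otherwise take
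\[
\Pi=\PP\cap\{p+tu+w:t\le1,\ w\in L\}.
\]
On $\Pi$ we have $|t|=O(1/\kappa)$, so \eqref{eq:slide} gives $\ell_b(y,q)\le c_1\kappa$ for a constant $c_1$. A vertex with $t=1$ has $\pi_M\nu(q,y)=0$ and is therefore flat. A vertex with $t<1$ is also a vertex of $\PP\cap(p+\RR u+L)$, so it lies in a face of dimension at most $k-1$. Now apply \eqref{eq:vertex}.
\end{proof}

\noindent\textbf{Checking the flat prices:} At flat prices it is enough to examine the directions in $L$ along which the buyer might leave $Y$. This saves one dimension over Lemma~\ref{lem:param}.

\begin{lemma}\label{lem:flat}
For any $\PP$, the flat prices can be certified by $O(\theta^{-(l-2)_+/2})$ tests.
\end{lemma}

\begin{proof}
Assume that a flat pair exists. By \eqref{eq:split}, for every level $a$, flat pair $(q,y)$ and $x\in C$,
\begin{equation}\label{eq:proj}
(z+\nu(q,y))\cdot(x-y)=(z+\nu(q,y))\cdot\pi_L(x-y_0)+O(\kappa).
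\end{equation}
The convex set $W=\pi_L(C-y_0)$ contains $0$. In orthonormal coordinates on $L$, let $W_\eps=\{w\in W:\|w\|_\infty=\eps\}$. This is a union of $2l$ compact convex sets of dimension at most $l-1$ and diameter $O(\eps)$. Rescaling Lemma~\ref{lem:approx}(i) gives a set $S\subseteq W$ of $O(\theta^{-(l-2)_+/2})$ points whose convex hull is within $\eps\theta$ of every point of $W_\eps$. (For $l\le1$, take $S=W_\eps$.) For each $v\in S$, choose by compactness a flat pair $(q_v,y_v)$ that maximizes $\nu(q,y)\cdot v$, and take one test at $q_v$.

Suppose a level $a$ passes these tests. Then $\ell_a(y_v,q_v)=O(\kappa)$ by \eqref{eq:G}. Choose $x\in C$ with $\pi_L(x-y_0)=v$, and use \eqref{eq:down} with $t=\sqrt{\kappa/\Lambda}$. This gives
\[
(z+\nu(q_v,y_v))\cdot(x-y_v)\le O(\sqrt{\Lambda\kappa})=O(\eps^2).
\]
Now let $(q,y)$ be any flat pair, and let $\nu=\nu(q,y)$. By \eqref{eq:proj} and the choice of $(q_v,y_v)$, we have $(z+\nu)\cdot v\le O(\eps^2)$ for all $v\in S$. Hence $(z+\nu)\cdot w\le O(\eps\theta)$ on $W_\eps$. Every $w\in W$ with $\|w\|_\infty\ge\eps$ can be scaled down into $W_\eps$, so
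\[
(z+\nu)\cdot w\le O(\eps+\theta|w|)\qquad\text{for all }w\in W.
\]
Together with \eqref{eq:split}, \eqref{eq:up} and \eqref{eq:proj}, this gives, for all $x\in C$,
\[
V_a(x,q)-V_a(y,q)\le O(\eps+\theta|x-y|)-\tfrac\sigma2|x-y|^2\le O(\eps).
\]
The last step holds because either $\theta=\eps$ or $\theta^2=\sigma\eps$. By \eqref{eq:G}, $G_a(q)\le O(\eps)$.
\end{proof}

\begin{theorem}[Main Supporting Result]\label{thm:cert}
For every $b\in A+B$ there is a set $\TT_2(b)$ of $O(\theta^{-(n-2)/2})$ tests that certifies $\PP$. If $\PP$ is a box with $m$ adjustable prices, then $O(N_m)$ tests suffice.
\end{theorem}

\begin{proof}
If $k\ge1$, the first claim follows from Lemma~\ref{lem:param}. If $k=0$, every test is a flat pair, and it follows from Lemma~\ref{lem:flat}.

Let $\PP$ be a box. It has $O(1)$ faces. If $k=0$, testing its vertices suffices by Lemma~\ref{lem:faces}(i). If $l\le1$, Lemma~\ref{lem:param} uses $O(1)$ tests. Otherwise $1\le k\le n-2$. Lemmas~\ref{lem:param}, \ref{lem:price}, \ref{lem:faces} and \ref{lem:flat} then give three certificates, with sizes of order
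\[
\theta^{-(l-1)/2},\qquad \eps^{-k/2},\qquad \eps^{-(k-1)/2}+\theta^{-(l-2)/2}.
\]
If the first term of the sum is the larger one, some certificate has size $O(\min\{\eps^{-(k-1)/2},\theta^{-(l-1)/2}\})$. If not, some certificate has size $O(\min\{\eps^{-k/2},\theta^{-(l-2)/2}\})$. Since $k+l=n$, both bounds are $O(N_n)$. Finally, Lemma~\ref{lem:price} with $F=\PP$ gives a certificate of size $O(\eps^{-m/2})$, and $\min\{N_n,\eps^{-m/2}\}=N_m$.
\end{proof}

Algorithm~\ref{alg} combines the two lists. Its uncertainty set
\[
K=\{a\in A:\ \ell_a(x,p)=0\text{ for every recorded interaction }(p,x)\}
\]
is compact and convex, and contains $a^*$.

\begin{algorithm}[ht]
\caption{Predicting the Buyer at All Allowed Prices}\label{alg}
\begin{algorithmic}[1]
\State Set $\rho=\tau^4/(4n^{3/2})$. Post any price in $\PP$, record the purchase $x_1$, and form $K$.
\Loop
\State Let $b$ be the centroid of $K+\rho B$, and let $v_0=\vol(K+\rho B)$.
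\State Post the prices of $\TT_1(b)$ and update $K$.
\If{$\vol(K+\rho B)>0.9\,v_0$}
\State Post the prices of $\TT_2(b)$ and update $K$. \Comment{audit}
\State \textbf{if} every $a\in K$ passes $\TT_2(b)$ at tolerance $\tau$ \textbf{then return} $b$ and $K$.
\EndIf
\EndLoop
\end{algorithmic}
\end{algorithm}

\subsection{Analysis}

\begin{theorem}\label{thm:alg}
Algorithm~\ref{alg} stops after $O(\log\frac1\eps)$ iterations, of which at most $2n+1$ contain an audit. Its output $b$ is $O(\eps)$-accurate for every $a\in K$.
\end{theorem}

\begin{proof}
The volume of $K+\rho B$ never increases, starts at $O(1)$, and is at least $\vol(\rho B)$. So there are $O(\log\frac1\eps)$ iterations without an audit.

Consider the moment just before an audit. We claim that
\begin{equation}\label{eq:stall}
0\le(a-b)\cdot(x-y)\le\tau^4
\end{equation}
for every $a\in K$, every interaction $(p,x)$ recorded so far, and every $y\in D_b(p)$. The lower bound is \eqref{eq:cut}. Suppose the upper bound fails, and let $u=(x-y)/|x-y|$. Then $u\cdot(a-b)>4n\rho$. By the lower bound, every $w\in K+\rho B$ has $u\cdot(w-b)\ge-\rho$. Hence the homothety with center $a$ and ratio $4n/(4n+1)$ maps $K+\rho B$ into its own intersection with $\{w:u\cdot(w-b)\ge0\}$.

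By Gr\"unbaum's theorem \cite{grunbaum}, a halfspace whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume. The body in line 3 has centroid $b$ and contains the current $K+\rho B$. Thus
\[
\vol(K+\rho B)\le\bigl(1+\tfrac1{4n}\bigr)^n(1-1/e)\,v_0<0.9\,v_0 .
\]
This contradiction proves \eqref{eq:stall}.

By \eqref{eq:cut} and \eqref{eq:stall}, every $a\in K$ is level when an audit starts. Theorem~\ref{thm:cert} therefore gives the accuracy of the output.

It remains to count failed audits. Let $X$ be the convex hull of $\tau^2B$ and the vectors $\pm(x'-x_1)$, where $x'$ ranges over the bundles recorded before a given audit. Suppose this audit fails. Then some surviving $a$ has $\ell_a(y,p)>\tau$ for a test $(p,y)\in\TT_2(b)$. Put $z=a-b$.

By \eqref{eq:stall} and Lemma~\ref{lem:level}, every earlier bundle $x'$ has $z\cdot(x'-y_0)=O(\tau^2)$. So $|z\cdot w|=O(\tau^2)$ on $X$. In contrast, the bundle $x$ bought at $p$ during the audit has $z\cdot(x-y)>\tau$ by \eqref{eq:cut}, and hence $z\cdot(x-x_1)\ge\tau/2$.

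Let $\xi$ be the $(n-1)$-dimensional volume of $X\cap z^\perp$. By Brunn's theorem, no parallel section of the symmetric body $X$ is larger. Thus $\vol X=O(\xi\tau^2/|z|)$. The cone over this section with apex $x-x_1$ has volume at least $\xi\tau/(2n|z|)$. Each failed audit therefore multiplies $\vol X$ by $\Omega(1/\tau)$. Since $\vol X$ always lies between $\Omega(\tau^{2n})$ and $O(1)$, at most $2n$ audits fail when $\eps$ is small.
\end{proof}

\noindent\textbf{Hiding bundles from the seller:} For the lower bounds we build feasible sets with many special bundles. Each attracts only one of the candidate buyers, and only on a small set of prices.

Let $p_{\max}<R$ be the largest coordinate of any price in $\PP$. Put
\[
r=\min\{1,(R-p_{\max})/4\},\qquad b=(R-2r)\mathbf 1,\qquad o=\tfrac12\mathbf 1 .
\]
Then $b+rB\subseteq A$, and every coordinate of $b-p$ is at least $2r$ for $p\in\PP$. All bundles below lie in $o+\frac14B$, where the gradient and Hessian of $\phi$ are $O(\sigma)$. Set
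\[
s=c\,\eps/\theta,\qquad \lambda=H\theta,
\]
where the small constant $c\le1$ is chosen first and the large constant $H$ second. Then $s\le c$, $\sigma s\le\theta$ and $s\lambda=cH\eps$. For small $\eps$ we also have $2\lambda<r$.

The construction uses the following data.
\begin{itemize}
\item A compact convex base $C_0\subseteq o+\frac18B$ that contains $o$. Let $y(p)$ be the purchase of $b$ from $C_0$, and put $\nu(p)=b-p+\nabla\phi(y(p))$.
\item A coordinate subspace $L$ orthogonal to $C_0-C_0$, and a coordinate vector $e\perp L$.
\item For $h=1,\dots,N$, a price $p^h\in\PP$, a nonnegative unit vector $u_h\in L$, and a direction $d_h=u_h-\gamma_he$ with $0\le\gamma_h=O(1)$, such that
\begin{equation}\label{eq:calib}
(ru_h+\nu(p^h))\cdot d_h=\lambda .
\end{equation}
\end{itemize}
The bound on $\gamma_h$ will not depend on $c$ or $H$, so we can choose $c$ with $s|d_h|\le\frac18$. Define
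\[
a_h=b+ru_h,\qquad y_h=y(p^h),\qquad x_h=y_h+sd_h,\qquad C=\conv\bigl(C_0\cup\{x_h:h\le N\}\bigr).
\]
The first-order gain of buyer $a_h$ from moving toward $x_h$ is
\[
f_h(p)=(ru_h+\nu(p))\cdot(x_h-y(p)).
\]

\begin{lemma}\label{lem:hide}
Suppose that $r|u_h-u_{h'}|^2>8\lambda$ for $h\ne h'$, that every $f_h$ is at most $2s\lambda$ on $\PP$, and that the sets $\PP_h=\{p\in\PP:f_h(p)\ge0\}$ are disjoint. Then $Q(\PP,\mu,\eps)\ge\frac23N-1$.
\end{lemma}

\begin{proof}
Let $z\in L$. The bundle $y(p)$ is optimal in $C_0$ for the buyer $b+z$. Her first-order gain toward $x_h$ is
\[
(z+\nu(p))\cdot(x_h-y(p))=f_h(p)+s(z\cdot u_h-r).
\]
If this is negative for every $h$, then by concavity $y(p)$ is optimal in $C$. The gain is negative at all prices when $z\cdot u_h<r-2\lambda$. Since $ru_h\cdot u_{h'}<r-4\lambda$ for $h\ne h'$, we obtain two facts:
\begin{itemize}
\item for $b$, and for each midpoint $\bar a=(a_h+a_{h'})/2$ with $h\ne h'$, the bundle $y(p)$ is optimal at every price;
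\item for $a_h$, the bundle $y(p)$ is optimal at every price outside $\PP_h$.
\end{itemize}
Let every buyer choose $y(p)$ whenever it is optimal.

Next we show that no map is $\eps$-accurate for both $a_h$ and $a_{h'}$. At the price $p^h$, which we omit from the notation, every $x\in C$ satisfies
\begin{align*}
\ell_{a_h}(x)+\ell_{a_{h'}}(x)&\ge V_{a_h}(x_h)+V_{a_{h'}}(y_h)-2V_{\bar a}(x)\\
&\ge V_{a_h}(x_h)-V_{a_h}(y_h)\ \ge\ s\lambda-O(\sigma s^2)\ \ge\ c\,(H-O(1))\,\eps\ >\ 2\eps .
\end{align*}
The second step uses $V_{\bar a}(x)\le V_{\bar a}(y_h)$, and the third uses \eqref{eq:calib}.

Fix the random bits of an algorithm with $T$ interactions, and run it against $b$. Its prices meet at most $T$ of the sets $\PP_h$. For every other $h$, the run against $a_h$ is identical, and the common output is accurate for at most one of these buyers. So for uniformly random $h$, the success probability is at most $(T+1)/N$.
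\end{proof}

\begin{lemma}\label{lem:box}
If $\PP$ is a box, then $Q(\PP,\mu,\eps)+1=\Omega(N_m)$.
\end{lemma}

\begin{proof}
Fix $i\le\min\{m,n-2\}$, and number the goods so that the first $i$ prices are adjustable. Let $M$ be the span of $e_1,\dots,e_{i+1}$, let $L=M^\perp$, and let $e=e_{i+1}$. Take $C_0=o+\frac18(B\cap M)$.

The gradient of the objective has all coordinates at least $2r$. Hence the maximizer on $C_0$ is unique and satisfies
\begin{equation}\label{eq:sphere}
y(p)-o=\frac{\pi_M\nu(p)}{8|\pi_M\nu(p)|}.
\end{equation}
It follows that, for all $p,q\in\PP$,
\begin{equation}\label{eq:curv}
\nu(p)\cdot(y(p)-y(q))=4|\pi_M\nu(p)|\,|y(p)-y(q)|^2\ge8r\,|y(p)-y(q)|^2 .
\end{equation}

Let $F$ be the $i$-dimensional face of $\PP$ on which price $i+1$ is maximal and prices $i+2,\dots,n$ are minimal. For $p\in F$, $y=y(p)$ and $j\le i$, equation \eqref{eq:sphere} gives
\[
p_j=b_j+\partial_j\phi(y)-\bigl(b_{i+1}-p_{i+1}+\partial_{i+1}\phi(y)\bigr)\frac{(y-o)_j}{(y-o)_{i+1}} .
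\]
The denominator is $\Omega(1)$, and $p_{i+1}$ is constant on $F$. So $|y(p)-y(q)|=\Omega(|p-q|)$ for $p,q\in F$.

Choose prices $p^h\in F$ at mutual distances at least $H'\sqrt\eps$, where $H'$ is a constant chosen after $H$. Choose nonnegative unit vectors $u_h\in L$ at mutual distances greater than $\sqrt{8\lambda/r}$. The unit sphere of $L$ has dimension $n-2-i$, so we can take
\[
N=\Omega\bigl(\min\{\eps^{-i/2},\ \theta^{-(n-2-i)/2}\}\bigr).
\]
Equation \eqref{eq:calib} holds with $\gamma_h=(r+\nu(p^h)\cdot u_h-\lambda)/(\nu(p^h)\cdot e)$, which is nonnegative and $O(1)$.

By the signs of the coordinates of $d_h$, every point of $F$ minimizes $p\cdot d_h$ over $\PP$. Write $\Delta=|y(p)-y_h|$. Then $(\nu(p)-\nu(p^h))\cdot d_h\le O(\sigma\Delta)$ for every $p\in\PP$. With \eqref{eq:calib} and \eqref{eq:curv}, this gives
\[
f_h(p)\le s\lambda+O(s\sigma\Delta)-8r\Delta^2\le s\lambda+O(s^2\sigma^2)-4r\Delta^2\le2s\lambda-4r\Delta^2 .
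\]
The last step uses $s^2\sigma^2\le s\lambda/H$. Thus $f_h\le2s\lambda$, and $p\in\PP_h$ forces $|y(p)-y_h|^2\le cH\eps/(2r)$. For large $H'$ the sets $\PP_h$ are disjoint, and Lemma~\ref{lem:hide} applies.
\end{proof}

\begin{lemma}\label{lem:ball}
If $\PP=p^0+\delta B$ with $\delta>0$, then $Q(\PP,\mu,\eps)+1=\Omega(\theta^{-(n-2)/2})$.
\end{lemma}

\begin{proof}
Take $C_0=\{o\}$, $e=e_1$ and $L=e_1^\perp$. For a large constant $H'$, choose $N=\Omega(\theta^{-(n-2)/2})$ nonnegative unit vectors $u_h\in L$ at mutual distances at least $H'\sqrt\lambda$. The continuous function
\[
\gamma\mapsto\max_{p\in\PP}\,(ru_h+\nu(p))\cdot(u_h-\gamma e)
\]
is at least $r$ at $\gamma=0$, and is negative once $\gamma$ exceeds a constant. Choose $\gamma_h\ge0$ at which it equals $\lambda$. The maximizing price is $p^h=p^0-\delta d_h/|d_h|$, so \eqref{eq:calib} holds.

For $p\in\PP$, expanding $|p-p^0|^2\le\delta^2$ around $p^h$ and using $|d_h|\ge1$ gives $d_h\cdot(p-p^h)\ge|p-p^h|^2/(2\delta)$. Hence
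\[
f_h(p)\le s\lambda-s|p-p^h|^2/(2\delta),
\]
and $\PP_h$ lies within $\sqrt{2\delta\lambda}$ of $p^h$. The vector $\pi_L(p^0-p^h)$ has direction $u_h$ and length $\Omega(1)$, so $|p^h-p^{h'}|=\Omega(|u_h-u_{h'}|)$. For large $H'$, Lemma~\ref{lem:hide} applies.
\end{proof}

\begin{lemma}\label{lem:log}
If $\PP$ is a box with $m\ge1$ or a ball of positive radius, then $Q(\PP,\mu,\eps)=\Omega(\log\frac1\eps)$.
\end{lemma}

\begin{proof}
After renumbering the goods, $\PP$ contains $p^0+te_1$ for $0\le t\le\delta$, where $0<\delta\le r$. The coordinates of $b-p^0+\nabla\phi(o)$ lie between $2r$ and $O(1)$. So some unit vector $d$ in the span of $e_1,e_2$ is orthogonal to it and has first coordinate $\beta=\Omega(1)$. Let $C$ be the segment with endpoints $o\pm\sqrt\eps\,d$. Consider the $N=\Omega(\eps^{-1/2})$ buyers $b+t_he_1$ with $t_h=hH\sqrt\eps\in[0,\delta]$.

Everywhere on $C$, the derivative of buyer $h$'s objective in direction $d$ is
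\[
\beta t_h-d\cdot(p-p^0)+O(\sqrt\eps).
\]
For large $H$, at any price all buyers but at most one choose an endpoint. With ties broken in a fixed way, each interaction therefore has at most three outcomes.

At the price $p^0+\frac12(t_h+t_{h'})e_1$, two distinct buyers $h,h'$ have derivatives of opposite signs and of size at least $2\sqrt\eps$. Their losses at any bundle sum to at least $4\eps$, so no output is accurate for both. For uniformly random $h$, an algorithm with $T$ interactions thus succeeds with probability at most $3^T/N$.
\end{proof}

In all three constructions, the buyers' values exceed all allowed prices. The lower bounds therefore remain true if $C$ is replaced by its downward closure in $[0,1]^n$, so that the buyer is free to buy less.

\begin{theorem}[Main Result]\label{thm:main}
Fix $n\ge2$, $R>0$ and $\PP\subset[0,R)^n$. The following hold as $\eps\to0$, uniformly in $\mu\in[1,\infty]$, with $\theta=\max\{\eps,\sqrt{\eps/\mu}\}$.
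\begin{enumerate}
\item[(i)] If $\PP$ is a realistic price box with $m\ge1$ adjustable prices, then
\[
Q(\PP,\mu,\eps)=\Theta\Bigl(\log\tfrac1\eps+\max_{0\le i\le\min\{m,\,n-2\}}\min\bigl\{\eps^{-i/2},\ \theta^{-(n-2-i)/2}\bigr\}\Bigr).
\]
\item[(ii)] For every compact convex $\PP$, we have $Q(\PP,\mu,\eps)=O(\log\frac1\eps+\theta^{-(n-2)/2})$. This is tight for every ball of positive radius.
\end{enumerate}
\end{theorem}

\begin{proof}
For the upper bounds, run Algorithm~\ref{alg} with $\eps$ divided by a suitable constant, and apply Theorems~\ref{thm:cert} and~\ref{thm:alg}. The lower bounds are Lemmas~\ref{lem:box}, \ref{lem:ball} and~\ref{lem:log}.
\end{proof}

\begin{corollary}
Let $\PP$ be a box in which all prices are adjustable. For $n\in\{2,3\}$, we have $Q=\Theta(\log\frac1\eps)$. For $n\ge4$, we have $Q=\Theta(\eps^{-\frac12\lfloor(n-2)/2\rfloor})$ if $\mu=\infty$. For $n\ge4$ and fixed finite $\mu$, we have $Q=\Theta(\eps^{-\frac14\lfloor2(n-2)/3\rfloor})$, with constants that now depend on $\mu$.
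\end{corollary}

\begin{proof}
Put $d=n-2$. Over integers $0\le i\le d$, the maximum of $\min\{i,d-i\}$ is $\lfloor d/2\rfloor$, and the maximum of $\min\{2i,d-i\}$ is $\lfloor2d/3\rfloor$.
\end{proof}

\section{Conclusion}

We determined how many interactions a seller needs in order to predict a buyer on a restricted price set, with no identifiability assumption. From four goods on, the cost is a power of $1/\eps$, even when only one price is adjustable. The form of the restriction also matters. For a linear buyer and even $n\ge4$, separate bounds on each price cost the square root of what a Euclidean bound on the price vector costs.

\medskip\noindent\textbf{Future Work:} Our bounds are worst-case over feasible sets, and the hard sets depend on $\eps$ and $\mu$. It would be useful to characterize the complexity of a given $C$. We have not optimized the dependence of the constants on $n$, and we make no claim about running time. The algorithm also relies on exact observations and a known $\mu$. We do not know the exponents when either assumption is dropped.

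\end{document}
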